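# About the size of the nets that make the Maximum Likelihood Estimator robust

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Likelihood Estimator (MLE) on a finite net behaves well when the true density is close to the net in $\chi^2$-divergence. Closeness in Hellinger distance is not enough, but one may try to repair this by replacing the $N$ given densities by a larger net. We study how large it has to be.

For a fixed integer $r\ge1$, a fixed $\gamma\in(0,1)$ and $N$ large, we exhibit $N$ densities on $[0,1]$ with the following property. With $n\ge(\log N)^{10}$ observations, the unpenalized MLE on any net with fewer than $N^{r+1-\gamma}$ points multiplies the squared Hellinger approximation error, in the worst case, by a factor of order at least $(\log N/\log\log N)^{1/r}$. Conversely, suppose that the reference measure has no atom and that $n$ is also bounded by a power of $\log N$. Then any $N$ densities admit a net with $N^{r+o(1)}$ points which attains this factor within $O(\log\log N)$. The lower bound also shows that a bounded factor requires $N^{c\log\log N}$ points for some models.

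## 1 Introduction

We observe i.i.d. variables $X_1,\dots,X_n$ with an unknown density $p$ with respect to a $\sigma$-finite measure $\mu$. All integrals are taken with respect to $\mu$, and $P_n$ denotes the empirical measure. The loss is the squared Hellinger distance $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Given a finite set $\mathcal Q$ of densities, an MLE on $\mathcal Q$ is any measurable $\widehat q$ which maximizes $P_n\log q$ over $\mathcal Q$. The letters $c$ and $C$ denote positive constants which depend only on their arguments, if any.

Birgé (2018) gives an elementary analysis of this estimator. His Proposition 1 and a union bound imply that
$$
\mathbb E_p\big[h^2(p,\widehat q)\big]\le C\Big[\min_{q\in\mathcal Q}\chi^2(p,q)+\frac{1+\log|\mathcal Q|}{n}\Big].\tag{1}
$$
His Example 4 shows that $\chi^2$ cannot be replaced by $h^2$ for a given net. In his Section 4.3.2, however, he overcomes a similar difficulty by choosing the net outside the model. This suggests keeping the estimator, changing the net, and asking how far (1) can then be improved.

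We answer this question in terms of the cardinality of the net. Start from a set $\mathcal M$ of $N$ densities and ask for a bias term $\kappa\,h^2(p,\mathcal M)$. Suppose that $\mu$ is the Lebesgue measure on $[0,1]$, that $(\log N)^{10}\le n\le(\log N)^a$, and that the net may have $N^\rho$ points for a fixed non-integer $\rho>1$. Then the best constant that can be guaranteed for all $\mathcal M$ is
$$
\kappa=(\log N)^{1/\lfloor\rho\rfloor+o(1)}.
$$
Its exponent improves only when $\rho$ crosses an integer. Recall that $n$ is typically a power of $\log N$ when $\mathcal M$ discretizes a nonparametric model.

The lower bound is proved in Section 3 and the nets are built in Section 4. Section 5 compares the two results, and Section 6 contains the proofs of two auxiliary propositions.

## 2 Robust nets

### 2.1 The requirement

**Definition 1.** *Let $n$ and a set of densities $\mathcal M$ be given, and let $\kappa\ge1$, $\delta>0$. A finite set of densities $\mathcal Q$ is a $(\kappa,\delta)$-robust net for $\mathcal M$ if some MLE $\widehat q$ on $\mathcal Q$ satisfies*
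$$
\mathbb E_p\big[h^2(p,\widehat q)\big]\le\kappa\,h^2(p,\mathcal M)+\delta\quad\text{for all densities }p.\tag{2}
$$

The net is chosen before seeing the data and may depend on $n$. Its elements are arbitrary densities: they may lie outside $\mathcal M$, vanish, or be unbounded.

### 2.2 About earlier work

The T-estimators of Birgé (2006) and the $\rho$-estimators of Baraud, Birgé and Sart (2017) satisfy (2) with a universal $\kappa$ and $\delta$ of order $(\log N)/n$. The obstruction found below is therefore due to the likelihood method. On a convex model the MLE is itself a $\rho$-estimator (Baraud and Birgé, 2018), but the convex hull of $\mathcal M$ is infinite and may have dimension $N-1$.

For a given sieve, approximation in $\chi^2$-divergence can be weakened to other integrability conditions on the likelihood ratio. See Wong and Shen (1995), Birgé and Massart (1998) and Kaji (2026). None of these conditions follows from Hellinger closeness.

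The closest work is that of Rohatgi et al. (2025). They bound, from above and below, the constant $\kappa$ of the MLE on a finite class of sequence models. It depends on the horizon and on a lower bound for the densities, and it may be infinite. Density ratios can be bounded by mixing each density with the average of the class, a classical device used for instance by Compton et al. (2026). This leads to $\kappa$ of order $\log(Nn)$, so the case $r=1$ of our Theorem 2 is essentially known. We know of no earlier lower bound which holds for all nets of a given cardinality.

Our construction uses clipped likelihood ratios, which go back to Huber (1965). Its geometric levels resemble those of the data structures of Bentley and Saxe (1980).

## 3 A lower bound for all nets

In this section $\mu$ is the Lebesgue measure on $[0,1]$ and $L=\log N$.

**Theorem 1.** *Let the integers $N\ge16$, $r\ge1$ and the numbers $\kappa\ge1$, $\gamma\in(0,1)$ satisfy*
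$$
(10^9\kappa)^r\le\gamma L/\log L.\tag{3}
$$
*There exists a set $\mathcal M$ of at most $N$ densities on $[0,1]$ such that, for each $n\ge L^{10}$, every $(\kappa,L^{-2})$-robust net $\mathcal Q$ for $\mathcal M$ satisfies*
$$
|\mathcal Q|\ge N^{r+1-\gamma}.
$$

The remainder $L^{-2}$ allowed here is much larger than $L/n$. The numerical constants have not been optimized.

The model consists of uniform densities perturbed by a single spike, and there are $r+1$ types of spikes. Each type has much more mass than the previous one, but a smaller effect on the log-likelihood. We add one spike of each type to the true density, one after the other. Robustness forces the MLE to fit the latest spike, while likelihood maximization prevents it from giving up the earlier ones. The net must therefore distinguish about $N^{r+1}$ combinations.

### 3.1 The model

Set $S=r+1$, $R=2000\kappa$ and
$$
t_s=2000(\log L)(40R)^{S-s}\ \ (1\le s\le S),\qquad B=Rt_1,\qquad\alpha_s=R^s/B\ \ (0\le s\le S).
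$$
Then $w_s:=\alpha_st_s=40^{1-s}$ for $1\le s\le S$. By (3), $t_1\le2000(8\cdot10^{-5})^r\gamma L$. Since also $t_S\ge2000$ and $R\le t_1/80000$, we get
$$
S\le t_1\le\frac{\gamma L}{3S},\qquad B\le10^{-6}L^2,\qquad e^{t_s/2}\ge4B,\qquad\sum_{j\le s}\alpha_j\le\frac32\alpha_s,\qquad\alpha_S\le\frac{w_s}{2000}.\tag{4}
$$

Let $M=\lfloor(N-1)/S\rfloor\ge N/(2S)$. For each $s$, choose Borel sets $I_{s,1},\dots,I_{s,M}$ which are independent under $\mu$ and have measure $e^{-t_s}$. Put $\tau_{s,v}=e^{t_s}\mathbb 1_{I_{s,v}}$ and
$$
\mathcal M=\{1\}\cup\big\{1+\alpha_s(\tau_{s,v}-1),\ 1\le s\le S,\ 1\le v\le M\big\}.
$$

To a density $q$ we associate the function $\psi_q=(\log q)\vee(-B)$. We have $\psi_q^+\le q\wedge\sqrt q$. Together with Jensen's inequality for the density $\tau_{s,v}$, this gives
$$
\int\psi_q^+\le1,\qquad\int\psi_q^2\le2B^2,\qquad\int\tau_{s,v}\psi_q^+\le\log(1+e^{t_s})\le t_s+1.\tag{5}
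$$
The spikes of type $s$ that $q$ singles out are those with index in
$$
V_s(q)=\Big\{v\ \Big|\ \int\tau_{s,v}|\psi_q|>\int|\psi_q|+1\Big\}.
$$

**Lemma 1.** *For every density $q$ and every $s$, $|V_s(q)|\le m:=e^{2t_1}/8$.*

*Proof.* For fixed $s$, the functions $\tau_{s,v}-1$ are orthogonal in $\mathbb L_2(\mu)$, with squared norm $e^{t_s}-1$. Bessel's inequality applied to $|\psi_q|$ gives $|V_s(q)|\le2B^2e^{t_s}$, and we conclude by (4). □

### 3.2 From the sample to the true density

Let $n\ge L^{10}$ and let $\mathcal Q$ be a $(\kappa,L^{-2})$-robust net for $\mathcal M$. We may assume that $|\mathcal Q|\le N^S$. Applying (2) to $p=1$, we find $q_0\in\mathcal Q$ with $h^2(1,q_0)\le L^{-2}$.

A density $p$ will be called *admissible* if
$$
p=1+\sum_{s=1}^S\Big(\nu_s-\int\nu_s\Big)\quad\text{with}\quad0\le\nu_s\le2\alpha_s\tau_{s,v_s}\ \text{ and }\ v_s\notin V_s(q_0).
$$
An element $q$ of $\mathcal Q$ is a *near maximizer* for $p$ if $\int p\psi_q\ge\max_{q'\in\mathcal Q}\int p\psi_{q'}-1/B$. The next result, proved in Section 6, removes all randomness from the problem.

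**Proposition 1.** *Let $p$ be admissible.*

*i) Every near maximizer $q$ for $p$ satisfies $\int|\psi_q|\le13$.*

*ii) Some near maximizer $q$ for $p$ satisfies $h^2(p,q)\le8\kappa h^2(p,\mathcal M)+91\kappa/B$.*

### 3.3 Proof of Theorem 1

*Adding the spikes.* Start with $u_0=1$. For $s=1,\dots,S$ in turn, choose an index
$$
v_s\notin V_s(q_0)\cup\dots\cup V_s(q_{s-1}).\tag{6}
$$
Write $\tau_s=\tau_{s,v_s}$ and set $p_s=u_{s-1}+\alpha_s(\tau_s-1)$. Let $q_s$ be a near maximizer for $p_s$ given by Proposition 1-(ii), and define
$$
G_s=\{q_s\ge e^{t_s/2}\},\qquad\varphi_s=\alpha_s\tau_s\mathbb 1_{G_s},\qquad u_s=p_s+\varphi_s-\int\varphi_s.
$$
The total function added at stage $s$ is $\nu_s=\alpha_s\tau_s+\varphi_s\le2\alpha_s\tau_s$, so that all $p_s$ and $u_s$ are admissible. By (4), $S^2e^{2t_1}\le e^{3t_1}\le N$. Hence Lemma 1 leaves at least $M-Sm\ge M/2$ choices in (6).

*The density $q_s$ fits the spike of type $s$.* Since $h^2$ is bounded by half the $\mathbb L_1$-distance,
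$$
h^2(p_s,\mathcal M)\le\frac12\int|u_{s-1}-1|\le2\sum_{1\le j<s}\alpha_j\le3\alpha_{s-1}.
$$
As $1/B=\alpha_0\le\alpha_{s-1}$, it follows that $h^2(p_s,q_s)\le115\kappa\alpha_{s-1}\le\alpha_s/16$.

On $I_{s,v_s}\setminus G_s$ we have $p_s\ge\alpha_s\tau_s\ge4e^{t_s/2}\ge4q_s$ by (4). On this set, therefore, $(\sqrt{p_s}-\sqrt{q_s})^2\ge\alpha_s\tau_s/4$. We deduce that $\int_{G_s^c}\tau_s\le1/2$ and
$$
\int\varphi_s\psi_{q_s}\ge w_s/4.\tag{7}
$$

*A single density fits all the spikes.* Let $q$ maximize $\int u_S\psi_q$ over $\mathcal Q$, and fix $s$. Adding the inequalities which express the optimality of $q$ for $u_S$ and the near optimality of $q_s$ for $p_s$, we get
$$
\int(u_S-p_s)(\psi_q-\psi_{q_s})\ge-1/B\ge-\alpha_S.\tag{8}
$$
Here $u_S-p_s=\varphi_s+\sum_{j>s}\nu_j-b_s$, where $b_s$ is a constant in $[0,3\alpha_S]$.

For $j>s$, (6) says that $v_j\notin V_j(q_s)$. Hence $\int\tau_j|\psi_{q_s}|\le14$ by Proposition 1-(i). With (5), this gives
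$$
\int\nu_j(\psi_q-\psi_{q_s})\le2\alpha_j(t_j+15).
$$
Proposition 1-(i) also shows that $b_s\int|\psi_q-\psi_{q_s}|\le78\alpha_S$. We insert these bounds and (7) into (8) and use (4):
$$
\int\varphi_s\psi_q\ge\frac{w_s}4-2\sum_{j>s}w_j-124\alpha_S\ge w_s\Big(\frac14-\frac2{39}-\frac{124}{2000}\Big)\ge\frac{w_s}8.
$$
Consequently $\int\tau_s|\psi_q|\ge t_s/8>14\ge\int|\psi_q|+1$. This means that $v_s\in V_s(q)$, and it holds for all $s$.

*Counting.* There are at least $(M/2)^S$ sequences $(v_1,\dots,v_S)$ satisfying (6). Each of them belongs to $V_1(q)\times\dots\times V_S(q)$ for some $q\in\mathcal Q$. By Lemma 1 and (4),
$$
|\mathcal Q|\ge\Big(\frac M{2m}\Big)^S\ge\Big(\frac{2N}{Se^{2t_1}}\Big)^S\ge\big(Ne^{-3t_1}\big)^S\ge N^{S-\gamma}.\qquad\square
$$

## 4 Nets which nearly attain the bound

We now consider an arbitrary $\sigma$-finite measure $\mu$ without atoms.

**Theorem 2.** *Let $\mathcal M=\{p_1,\dots,p_N\}$ be any set of densities with respect to such a measure, with $N\ge2$, and let $n\ge4$. Set $\ell=\log n$ and $T=\log(Nn)$, and let $r$ be an integer with $1\le r\le\log_2T$. There exists a set of densities $\mathcal Q$ with $|\mathcal Q|\le(NT^6)^r$ such that every MLE $\widehat q$ on $\mathcal Q$ satisfies, for all densities $p$ and all $\xi>0$,*
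$$
\mathbb P_p\Big[h^2(p,\widehat q)>\kappa\Big(h^2(p,\mathcal M)+\frac{rT+\xi}n\Big)\Big]\le e^{-\xi}\qquad\text{with}\quad\kappa=Cr^2\ell\,(T/\ell)^{1/r}.
$$
*In particular, $\mathcal Q$ is a $(\kappa,2\kappa rT/n)$-robust net for $\mathcal M$.*

An element of $\mathcal Q$ starts near a point of $\mathcal M$ and makes $r-1$ moves toward other points of $\mathcal M$. The maximal lengths of these moves decrease geometrically. The last one is short, so that outliers have little influence on its target.

The MLE must be kept from using up the allowed lengths, since a further correction would then be impossible. We therefore charge for each unit of length by lowering the density on a small set.

### 4.1 Moving a density toward another one

In this section all densities other than $p$ and the elements of $\mathcal M$ are positive and finite everywhere. For a density $f_0$ and $\sigma\ge0$, let $\mathcal B(f_0,\sigma)$ be the set of densities $f$ with $|\log(f/f_0)|\le\sigma$. Given a target density $\widetilde p$, we set
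$$
\Pi(f_0,\widetilde p,\sigma)=\big[(\theta\widetilde p)\vee(e^{-\sigma}f_0)\big]\wedge(e^\sigma f_0),
$$
where $\theta>0$ is chosen to make this function a density. This is possible since the integral is continuous in $\theta$, with limits $e^{-\sigma}$ and $e^\sigma$. If $\widetilde p\in\mathcal B(f_0,\sigma)$ we take $\theta=1$, and the result is $\widetilde p$.

The following proposition, proved in Section 6, plays the role of Proposition 1 of Birgé (2018).

**Proposition 2.** *Let the $X_i$ have density $p$, let $x>0$ and set $\zeta=10h^2(p,\widetilde p)+x/n$. Let $f'=\Pi(f_0,\widetilde p,\sigma)$, let $f$ be a density and let $J$ be a measurable set. Each of the following inequalities holds with probability at least $1-e^{-x}$:*
$$
P_n\log(f/f')\le4(\sigma\vee1)\zeta\qquad\text{if }f\in\mathcal B(f_0,\sigma);\tag{9}
$$
$$
P_n\log(f/f')\le4\sigma\zeta-h^2(\widetilde p,f)/24\qquad\text{if }\sigma\ge1\text{ and }f\in\mathcal B(f_0,\sigma-1);\tag{10}
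$$
$$
P_n(J)\ge\frac14\int_J\widetilde p-\zeta;\qquad\qquad P_n(J)\le4\int_J\widetilde p+\zeta.\tag{11}
$$

### 4.2 The net

Take finite versions of the $p_j$ and a positive density $p_0$, and set
$$
\overline p=\frac1{N+1}\sum_{j=0}^Np_j,\qquad\widetilde p_j=\Big(1-\frac1n\Big)p_j+\frac{\overline p}n\quad(1\le j\le N).
$$
Then $\widetilde p_j\in\mathcal B(\overline p,T)$ and $h^2(p_j,\widetilde p_j)\le1/n$. Let
$$
A=\big\lceil(T/\ell)^{1/r}\big\rceil\ge2,\qquad d_i=A^{r+1-i},\qquad\pi_i(k)=\frac1n\exp\Big[\frac k{rd_i}\Big].
$$
Since $2^r\le T$, we have $T\le\ell d_1\le T^2$. We view $\pi_i(k)$ as the price of the $k$-th unit of length at level $i$.

A *code* consists of indices $j_1,\dots,j_r\in\{1,\dots,N\}$ and nonnegative integers $\sigma_i,k_i$ for $2\le i\le r$, subject to
$$
\lambda_i:=\pi_i(k_i)\le\frac12\qquad\text{and}\qquad\sum_{l\ge i}\sigma_l\le\sum_{l\ge i}k_l\qquad(2\le i\le r).\tag{12}
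$$
The second condition allows units bought at some level to be spent at an earlier one. We put $\lambda_1=1/n$ and $\Lambda=\max_i\lambda_i$. By (12),
$$
k_i\le r\ell d_i\qquad\text{and}\qquad\sum_{l\ge i}\sigma_l\le2r\ell d_i.\tag{13}
$$
All $\sigma_i$ and $k_i$ are thus at most $r\ell d_1\le T^3-1$, so there are at most $(NT^6)^r$ codes.

Each code defines a density $f=f_r$ by
$$
f_1=\widetilde p_{j_1},\qquad f_i=\Pi(f_{i-1},\widetilde p_{j_i},\sigma_i)\quad(2\le i\le r).
$$
These densities $f$ form a finite set $\mathcal F$ which contains all the $\widetilde p_j$.

The theorem of Lyapunov (1940) states that the range of a finite $\mathbb R^d$-valued measure without atoms is convex. We apply it repeatedly to restrictions of $(f\cdot\mu)_{f\in\mathcal F}$. This yields sets $D(\lambda)$, increasing with $\lambda$ and indexed by the finitely many prices $\lambda=\pi_i(k)\le1/2$, such that
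$$
\int_{D(\lambda)}f=\lambda\quad\text{for all }f\in\mathcal F.\tag{14}
$$

The element of $\mathcal Q$ associated with a code is
$$
q=\frac{fe^{-g}}z,\qquad\text{where}\quad g=36r\sum_{i=2}^r\sum_{k=1}^{k_i}\mathbb 1_{D(\pi_i(k))}\quad\text{and}\quad z=\int fe^{-g}.
$$
Since the sets $D(\lambda)$ are nested, (14) shows that $z$ does not change if $f$ is replaced by another element of $\mathcal F$. Since $g$ vanishes outside $D(\Lambda)$,
$$
1/2\le1-\Lambda\le z\le1\qquad\text{and}\qquad h^2(f,q)\le\Lambda.\tag{15}
$$

### 4.3 Proof of Theorem 2

Let $p_{j^\star}$ be a closest point to $p$ in $\mathcal M$ and set $\widetilde p=\widetilde p_{j^\star}$. We use Proposition 2 with $x=\xi+\log[2r(NT^6)^r]$, so that
$$
\frac1n\le\zeta\le C\Big(h^2(p,\mathcal M)+\frac{rT+\xi}n\Big).\tag{16}
$$

Below we associate with each code at most $r$ competing codes, in a way which does not depend on the data. Each comparison uses at most two inequalities of Proposition 2. With probability at least $1-e^{-\xi}$, all these inequalities hold for all codes simultaneously. We work on this event.

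Consider a code of $\widehat q$. Marking with a prime the quantities attached to a competing code, we have
$$
P_n(g-g')\le P_n\log(f/f')+\log(z'/z).\tag{17}
$$

*The prices paid by the MLE are small.* Suppose that $2\le i\le r$ and $\lambda_i\ge e^{3/r}\lambda_{i-1}$. This implies $k_i\ge3d_i$. We build a competing code as follows.

- If $i\ge3$, let $\sigma=\sum_{l\ge i-1}\sigma_l$. Replace $(j_{i-1},\sigma_{i-1})$ by $(j^\star,\sigma)$ and all later $\sigma_l$ by $0$. Replace $(k_{i-1},k_i)$ by $(k_{i-1}+d_i,k_i-d_i)$. The new price at level $i-1$ is at most $e^{1/r}\lambda_{i-1}\le e^{-2/r}\lambda_i$. The sums in (12) are unchanged up to index $i-1$, and their left-hand sides vanish afterwards. We thus obtain a code. Moreover $f'=\Pi(f_{i-2},\widetilde p,\sigma)$ and $f\in\mathcal B(f_{i-2},\sigma)$.
- If $i=2$, replace $j_1$ by $j^\star$, all $\sigma_l$ by $0$ and $k_2$ by $k_2-d_2$. With $\sigma=T+\sum_l\sigma_l$, we have $f'=\widetilde p=\Pi(\overline p,\widetilde p,\sigma)$ and $f\in\mathcal B(\overline p,\sigma)$.

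In both cases $\sigma\le2r\ell d_{i-1}=2r\ell Ad_i$, by (13) and $T\le\ell d_1$. Hence (9) gives $P_n\log(f/f')\le8r\ell Ad_i\zeta$.

We have removed $d_i$ units with prices in $[e^{-1/r}\lambda_i,\lambda_i]$, and added at most $d_i$ units with prices at most $e^{-2/r}\lambda_i$. Therefore
$$
36rd_i\mathbb 1_J\le g-g'\le36rd_i\mathbb 1_{D(\lambda_i)}\qquad\text{with}\quad J=D(e^{-1/r}\lambda_i)\setminus D(e^{-2/r}\lambda_i).
$$
The upper bound and (14) give $z'-z\le\lambda_i$, so that $\log(z'/z)\le2\lambda_i$ by (15). Since $r\ge2$, (14) also gives $\int_J\widetilde p\ge\lambda_i/(er)$. By (11) and (17),
$$
d_i(3\lambda_i-36r\zeta)\le8r\ell Ad_i\zeta+2\lambda_i.
$$
As $d_i\ge1$ and $\ell A\ge2$, it follows that $\lambda_i\le26r\ell A\zeta$.

We have shown that $\lambda_i\le(e^{3/r}\lambda_{i-1})\vee(26r\ell A\zeta)$ for all $i\ge2$. Since $\lambda_1\le\zeta$, induction gives
$$
\Lambda\le26e^3r\ell A\zeta.\tag{18}
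$$

*The density $f$ is close to $\widetilde p$.* We claim that
$$
h^2(\widetilde p,f)\le Cr^2\ell A\zeta.\tag{19}
$$

If $r=1$, then $g=0$, and we compare $f\in\mathcal B(\overline p,T)$ with $f'=\widetilde p=\Pi(\overline p,\widetilde p,T+1)$. The claim follows from (10), (17) and $T\le\ell A$.

If $r\ge2$ and $\lambda_r>1/4$, the claim follows from (18) because $h\le1$.

In the remaining case, replace $(j_r,\sigma_r,k_r)$ by $(j^\star,\sigma_r+1,k_r+1)$. The new price is $\lambda_r'\le2\lambda_r\le1/2$, so this is a code. It satisfies $g'=g+36r\mathbb 1_{D(\lambda'_r)}$ and $z'\le z$. Also $f'=\Pi(f_{r-1},\widetilde p,\sigma_r+1)$ and $f\in\mathcal B(f_{r-1},\sigma_r)$, with $\sigma_r+1\le k_r+1\le2r\ell A$. By (10), (11) and (17),
$$
h^2(\widetilde p,f)/24\le8r\ell A\zeta+36r(8\Lambda+\zeta),
$$
and (19) follows from (18).

Finally, $h(p,\widehat q)\le h(p,\widetilde p)+h(\widetilde p,f)+h(f,\widehat q)$. Thus (15), (18) and (19) give $h^2(p,\widehat q)\le Cr^2\ell A\zeta$. The deviation bound follows from (16) and $A\le2(T/\ell)^{1/r}$. Integrating it with respect to $\xi$ gives the last assertion. □

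## 5 How many points does robustness cost?

Let $\mathrm R(\kappa,\rho)$ be the following statement: every set of at most $N$ densities on $[0,1]$ has a $(\kappa,n^{-1/2})$-robust net with at most $N^\rho$ points. We denote by $\kappa^\star(\rho)$ the infimum of the $\kappa$ for which it holds, and by $\rho^\star(\kappa)$ the infimum of the $\rho$ for which it holds.

**Corollary 1.** *Fix $a>10$, set $L=\log N$ and assume that $L^{10}\le n\le L^a$.*

*i) Let $\rho>1$ be fixed and not an integer, and let $r=\lfloor\rho\rfloor$. For $N$ large enough,*
$$
c(\rho)\Big(\frac L{\log L}\Big)^{1/r}\le\kappa^\star(\rho)\le C(\rho,a)\Big(\frac L{\log L}\Big)^{1/r}\log L.
$$

*ii) For $N$ large enough,*
$$
\rho^\star(\kappa)\ge c\,\frac{\log L}{\log\kappa}\quad\text{if }2\le\kappa\le\sqrt L,\qquad\qquad\rho^\star(\kappa)\le C\,\frac{\log L}{\log\kappa}\quad\text{if }(\log L)^4\le\kappa\le\sqrt L.
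$$

*Proof.* Since $n^{-1/2}\le L^{-2}$, Theorem 1 applies to the nets under consideration. For (i), we use it with $\gamma=(r+1-\rho)/2$ and the value of $\kappa$ which gives equality in (3). For (ii), we use it with $\gamma=1/2$ and the largest $r$ satisfying (3). This $r$ is at least $1$ for $N$ large.

The upper bounds come from Theorem 2, in which $\ell\le a\log L$ and $T/\ell\le L/\log L$ for $N$ large. For (i), it suffices to note that $(NT^6)^r\le N^\rho$ for $N$ large. For (ii), take $r=\lceil8\log L/\log\kappa\rceil$, which is at most $\log_2T$ for $N$ large. The net then has at most $N^{2r}$ points, and its constant is at most
$$
C(a)(\log L)^3\kappa^{1/8}\le C(a)\kappa^{7/8}\le\kappa.
$$
In both cases the remainder is at most $L^5/n\le n^{-1/2}$. □

For instance, nets with $N^{1.9}$ points give the same exponent of $\log N$ as nets with $N$ points. With $N^{2.1}$ points the constant drops to about $\sqrt{\log N}$. No fixed power of $N$ gives the bounded constant of T- and $\rho$-estimators.

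**Remark.** We do not know whether $N^{C\log\log N}$ points suffice for a bounded $\kappa$. In the setting of Corollary 1, Theorem 2 gives $\kappa$ of order $(\log\log N)^3$ with that many points. Note also that Theorem 1 concerns the unpenalized MLE and uses (2) at several levels of misspecification. It makes no claim about nets tuned to a single known level.

## 6 Additional proofs

**Proof of Proposition 1.** Since $h^2(1,q_0)\le L^{-2}$, we have $\mu(q_0<1/4)\le8L^{-2}\le1/(2B)$. Hence $\int|\psi_{q_0}|\le1+\log4+1/2\le3$.

By (4), an admissible $p$ satisfies $3/4\le p\le e^{t_1}$. Since $v_s\notin V_s(q_0)$ for all $s$,
$$
\int p|\psi_{q_0}|\le3+8\sum_s\alpha_s\le4.
$$
By (5), every density $q$ satisfies $\int p\psi_q^+\le1+2\sum_s\alpha_s(t_s+1)\le4$. A near maximizer $q$ has $\int p\psi_q\ge-5$, and therefore
$$
\int p\psi_q^-\le9.\tag{20}
$$
Thus $\int\psi_q^-\le12$, which proves (i).

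To prove (ii), let $q^\star$ maximize $\int p\psi_q$ over $\mathcal Q$ and set $H=\{\log q^\star<-B\}$. By (20), $\omega:=\int_Hp\le9/B$. We draw the sample from the density $p'=(1-\omega)^{-1}p\mathbb 1_{H^c}$, which satisfies $p'\le e^B$ and $h^2(p,p')\le9/B$.

For $q\in\mathcal Q$ let $Y=\psi_q(X_1)/B$. By Jensen's inequality,
$$
\mathbb E\big[e^{|Y|}\big]\le e+\Big(\int p'q\Big)^{1/B}\le6.
$$
Expanding the exponential gives $\mathbb E[e^{\lambda Y}]\le\exp\big[\lambda\mathbb E[Y]+6\lambda^2\big]$ for $|\lambda|\le1$. We take $\lambda=\pm1/(24B^2)$ and use a union bound:
$$
\mathbb P_{p'}\Big[\max_{q\in\mathcal Q}\Big|P_n\psi_q-\int p'\psi_q\Big|>\frac1{2B}\Big]\le2N^S\exp\Big[-\frac n{96B^4}\Big]<\frac12.
$$
The last inequality follows from $n\ge L^{10}$, $B\le10^{-6}L^2$ and $S\le L$.

By (2) and Markov's inequality, $h^2(p',\widehat q)\le2\kappa h^2(p',\mathcal M)+2L^{-2}$ with probability at least $1/2$. We may therefore fix a sample for which this bound holds, the above maximum is at most $1/(2B)$, and no observation falls in $H$. Let $q$ be the corresponding value of $\widehat q$. Then
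$$
P_n\psi_q\ge P_n\log q\ge P_n\log q^\star=P_n\psi_{q^\star},
$$
hence $\int p'(\psi_q-\psi_{q^\star})\ge-1/B$. On $H$ we have $\psi_q\ge-B=\psi_{q^\star}$. It follows that $\int p(\psi_q-\psi_{q^\star})\ge-1/B$, so that $q$ is a near maximizer for $p$. By the triangle inequality,
$$
h^2(p,q)\le\frac{18}B+4\kappa\Big(2h^2(p,\mathcal M)+\frac{18}B\Big)+\frac4{L^2}\le8\kappa h^2(p,\mathcal M)+\frac{91\kappa}B.\qquad\square
$$

**Proof of Proposition 2.** Set $\varepsilon=h^2(p,\widetilde p)$ and let $u\in\mathcal B(f_0,\sigma)$. Where $\theta\widetilde p>f'$ we have $f'=e^\sigma f_0\ge u$. Where $\theta\widetilde p<f'$ we have $f'=e^{-\sigma}f_0\le u$. Thus $(\theta\widetilde p/f'-1)(u-f')\le0$ everywhere, and integration gives
$$
\int\widetilde p\,\frac u{f'}\le1\qquad\text{for all }u\in\mathcal B(f_0,\sigma).\tag{21}
$$

For $f\in\mathcal B(f_0,\sigma)$, set
$$
\beta=\frac1{4(\sigma\vee1)},\qquad Z=\Big(\frac f{f'}\Big)^\beta,\qquad V=\int\widetilde p\,(Z-1)^2,\qquad G=\int\widetilde p\log\frac{f'}f.
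$$
Then $e^{-1/2}\le Z\le e^{1/2}$. By (21) and Jensen's inequality, $G\ge0$ and $\int\widetilde pZ^2\le1$. The latter bound means that $\int\widetilde p\,(Z-1)\le-V/2$.

The inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, also gives $\int\widetilde p\,(Z-1)\le V-\beta G$. Averaging the two bounds with weights $5/6$ and $1/6$, we get
$$
\int\widetilde p\,(Z-1)\le-\frac V4-\frac{\beta G}6.
$$
Next write $p-\widetilde p=(\sqrt p-\sqrt{\widetilde p})^2+2\sqrt{\widetilde p}\,(\sqrt p-\sqrt{\widetilde p})$. Since $|Z-1|\le1$, the Cauchy-Schwarz inequality yields
$$
\int(p-\widetilde p)(Z-1)\le2\varepsilon+2\sqrt{2\varepsilon V}\le10\varepsilon+\frac V4.
$$
Hence $\int pZ\le\exp[10\varepsilon-\beta G/6]$. Markov's inequality for $\prod_iZ(X_i)$ shows that, with probability at least $1-e^{-x}$,
$$
P_n\log(f/f')\le\zeta/\beta-G/6.
$$
This proves (9).

For (10), it remains to check that $G\ge h^2(\widetilde p,f)/4$ when $f\in\mathcal B(f_0,\sigma-1)$. Let
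$$
y=\frac{\widetilde p-f}{\widetilde p+f},\qquad\overline y=\int fy,\qquad\Delta=\int(\widetilde p-f)y=\int(\widetilde p+f)y^2\ge2h^2(\widetilde p,f).
$$
The function $u=f\,[1+(y-\overline y)/4]$ is a density lying between $f/2$ and $3f/2$, so it belongs to $\mathcal B(f_0,\sigma)$. By (21) and Jensen's inequality, $\int\widetilde p\log(u/f')\le0$. Therefore
$$
G\ge\int\widetilde p\log\frac uf\ge\frac\Delta4-\frac1{16}\int\widetilde p\,(y-\overline y)^2\ge\frac\Delta4-\frac18\int(\widetilde p+f)y^2=\frac\Delta8,
$$
as required.

Finally, let $b=\int_Jp$ and $\widetilde b=\int_J\widetilde p$. The triangle inequality in $\mathbb L_2$ gives $|b^{1/2}-\widetilde b^{1/2}|\le\sqrt{2\varepsilon}$, so that $\widetilde b/2-2\varepsilon\le b\le2\widetilde b+4\varepsilon$. The binomial variable $nP_n(J)$ satisfies $\mathbb E[e^{-nP_n(J)}]\le e^{-nb/2}$ and $\mathbb E[e^{nP_n(J)}]\le e^{2nb}$. Both bounds in (11) now follow from Markov's inequality. □

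## References

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46:3767–3804.

Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, 207:425–517.

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I. Static-to-dynamic transformation. *J. Algorithms*, 1:301–358.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:273–325.

Birgé, L. (2018). About the discretized Maximum Likelihood Estimator. Manuscript dated October 9, 2018.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

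Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*, 36:1753–1758.

Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

Lyapunov, A. A. (1940). Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR Ser. Mat.*, 4:465–478.

Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. J. (2025). Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification. arXiv:2502.12465.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23:339–362.
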